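# One Denoising Layer Can Classify a Whole Graph: A $\log^2 n$ Threshold for Trained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Park, Mo and Ahn found experimentally that a diffusion model with a one-layer graph neural network (GNN) captures long-range label dependencies. We determine when the denoising loss itself produces this behavior in a standard model of structured node classification. Each edge of a $d$-regular expander on $n$ nodes reports, with bias $\theta$, whether its endpoints have the same label. We run the reverse process to a fixed terminal noise level, using the one-layer denoiser of minimum loss. If the nontrivial eigenvalues are $O(\sqrt d)$, there is a threshold at $\theta^2d\asymp\log^2 n$. Above it, the model recovers almost all labels up to a global flip and approximately samples their joint posterior. Below it, the output is no better than chance for any number of steps, even where the labels are easy to recover and the loss per node vanishes. For noiseless edges on bounded-degree Ramanujan graphs of logarithmic girth, we find the required denoiser depth with its leading constant. It is of order $\log\log n$, whereas a GNN that predicts in one pass needs depth of order $\log n$.

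## 1 Introduction

This paper asks whether diffusion steps can replace GNN layers. The question comes from DPM-SNC, the diffusion probabilistic model (DPM) for structured node classification of Jang et al. [1]. With one graph convolution and 100 steps, their model completes a two-coloring of a cyclic grid far from the known labels. Their ablations also show gains from extra steps that extra layers do not give.

Their theorem, a comparison with the Weisfeiler–Lehman test, concerns what *some* choice of parameters can express. It leaves open what training achieves. The denoising loss treats each noise level separately and never rewards a node for relaying information. A shallow denoiser is also inaccurate at the very noise levels where the global structure of a sample is chosen. Guarantees based on an accurate score therefore do not apply.

**Contribution.** We analyze the reverse process of the loss-minimizing shallow denoiser directly. The process amplifies an initial imbalance of order $n^{-1/2}$, and we determine the order of the amplification exponent. This gives the following results.

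- A trained one-layer model solves a global inference problem on every sufficiently good expander once $\theta^2d\ge C\log^2n$. At this scale it needs only $O(\log n)$ steps (Theorem 1(a)).
- The order $\log^2 n$ is necessary for every schedule with a fixed terminal noise level (Theorem 1(b)).
- For noiseless edges on $D$-regular Ramanujan graphs of logarithmic girth, the critical depth is $(2+o(1))\log_{D-1}\log n$ (Theorem 2). This is exponentially smaller than the depth needed by any one-pass GNN with random features (Proposition 1).

## 2 Related Work

**Local denoisers.** Kamb and Ganguli [4] identified the loss-minimizing local score and showed that it generates locally consistent mosaics. Hu et al. [5] argue that local denoisers must fail at a phase transition along the noising path, and Zhang et al. [6] connect this failure to symmetry breaking. Ambrogioni [7] studies the instability of a patch score around the symmetric state. We show that a local denoiser can reach the correct final law despite such a transition.

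**Limits of finite windows.** For a class of models on sparse random graphs, Huang, Li and Montanari [8] characterize when masked diffusion with bounded windows has small KL error per node. Their basic example of failure is the uniform law on two constant labelings. Theorem 2 samples this law by Gaussian diffusion with windows of about $\log^2n$ nodes. Chen et al. [9] prove round bounds for local samplers, with upper bounds that use programmed updates.

**Sampling and amplification.** Diffusion samplers for spin glasses and spiked models [10, 11] compute an accurate global denoiser at each step. Amplification of a random initial imbalance has been proved for approximate message passing [14], and for majority dynamics on random graphs of polynomially growing degree [12, 13]. Our graphs are arbitrary expanders whose degree may be polylogarithmic, and edge noise makes our dynamics non-monotone.

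## 3 Diffusion Models for a Global Classification Problem

### 3.1 Structured node classification from noisy edges

Let $G$ be a $d$-regular graph on $n$ nodes with adjacency matrix $A$, where $d\le n^{1/3}$. Put
$$\lambda=\|A-\tfrac dn\mathbf 1\mathbf 1^\top\|_{\rm op}.$$
The labels $y\in\{\pm1\}^n$ are uniform. Independently, each edge carries a sign $J_{uv}$ that equals $y_uy_v$ with probability $(1+\theta)/2$, where $\theta\in(0,1]$. We set $J_{uv}=0$ on non-edges. This is the censored block model [3]. Both $d$ and $\theta$ may depend on $n$, and the signal strength is
$$W=\theta^2d.$$

The signs are invariant under $y\mapsto-y$, so we score a prediction by
$$\operatorname{ov}(\hat y)=\frac1n\Big|\sum_v\hat y_vy_v\Big|.$$
When the overlap tends to one, a single randomly revealed label settles the global sign with probability tending to one.

### 3.2 The reverse process

We index noise levels by the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$. After rescaling, the noisy labels used in training are $ty+\sqrt t\,\xi$, with $\xi$ standard Gaussian.

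Take a denoiser $m$ and a schedule $0=t_0<\dots<t_T=S$, and write $h_k=t_{k+1}-t_k$. The reverse process is
$$Y_0=0,\qquad Y_{t_{k+1}}=Y_{t_k}+h_k\,m(Y_{t_k})+\sqrt{h_k}\,\xi_k,\tag{1}$$
with independent standard Gaussian vectors $\xi_k$. Its output consists of conditionally independent signs $\hat y_v$ with means $m_v(Y_S)$.

This is the sampler of Ho et al. [2] with their posterior variance, written in the coordinates of [10]. Jang et al. use the other standard variance, which has the same continuous-time limit.

## 4 Training a One-Layer Denoiser

A *one-layer denoiser* predicts $y_v$ by any function of $t$, $Y_v$ and $(J_{uv},Y_u)_{u\sim v}$. A *depth-$r$ denoiser* may use the states and signs on all paths of length at most $r$ from $v$. We call a denoiser *trained* if it minimizes the expected squared error in its class at every noise level. Predicting the noise, as in [1], is an affine reparameterization of the same problem.

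**Lemma 1.** *The trained one-layer denoiser is*
$$m(Y)=\tanh\big(Y+\theta J\psi(Y)\big),\qquad \psi(x)=\theta^{-1}\operatorname{artanh}(\theta\tanh x),\tag{2}$$
*with scalar functions applied coordinatewise.*

*Proof.* The minimizer is the conditional mean. Given $y_v$, the observations $Y_v$ and $(J_{uv},Y_u)$, $u\sim v$, are independent. Their likelihoods are proportional to $e^{y_vY_v}$ and $1+\theta y_vJ_{uv}\tanh Y_u$. Bayes' rule gives (2). ∎

Formula (2) is one round of belief propagation, as in the locally optimal architectures of [15].

A linear estimate based on $\sum_uJ_{uv}Y_u$ already has squared error at most $(1+Wt/(1+t))^{-1}$. The trained loss per node, integrated over $[0,S]$, therefore vanishes whenever $W\to\infty$. The next section shows that this does not decide whether sampling succeeds.

## 5 Theoretical Analysis

Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

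**Theorem 1.** *For each $S\ge1$ there are $C_0,c_0>0$ such that the trained one-layer model satisfies the following.*

*(a) Suppose $W\ge C_0\log^2n$ and $\lambda\le d/(C_0\log n)$. Use the schedule $t_k=S(k/T)^2$ with any $T\in[\sqrt{SW},n]$. Then whp*
$$\operatorname{ov}(\hat y)\ge1-O(\log^{-2}n).$$
*Moreover, given $J$, the output can be coupled with a posterior sample so that the expected fraction of disagreements, averaged over $J$, tends to zero.*

*(b) Put $\kappa=\max(1,\lambda/\sqrt d)$ and suppose $\kappa^4W\le c_0\log^2n$. Then, for every sequence of schedules ending at $S$, $\operatorname{ov}(\hat y)\to0$ in probability.*

For bounded $\kappa$, as in random regular graphs [20], the two parts match up to a constant factor. The failure in (b) is specific to the trained sampler. Indeed, for bounded $\kappa$ and $W\ge\log n$, the bound (3) below implies that the signs of the top eigenvector of $J$ have overlap $1-o(1)$.

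On bounded-degree graphs, depth takes the role of degree.

**Theorem 2.** *Fix $D\ge3$, $S\ge1$ and $\epsilon\in(0,1)$. Let $G$ be $D$-regular, with $\lambda\le2\sqrt{D-1}$ and girth $\Omega(\log n)$, and let $\theta=1$. Put $r_*=2\log_{D-1}\log n$.*

*(a) The trained model of depth $\lceil(1+\epsilon)r_*\rceil$ has overlap $1-o(1)$ whp, using polylogarithmically many steps ending at $S$. After $O(\log n)$ further steps, each doubling $t$, its output law is within $o(1)$ of the posterior in total variation.*

*(b) A trained model of depth $1\le r\le(1-\epsilon)r_*$ has overlap $o(1)$ whp for every schedule ending at $S$.*

Such graphs are constructed in [17]. For comparison, we record a standard locality bound (compare [16]).

**Proposition 1.** *Suppose each $\hat y_v$ depends only on $G$ and on the signs and independent node noise inside the radius-$L$ ball around $v$. Then*
$$\mathbb E\operatorname{ov}(\hat y)^2\le\frac1n\max_v|\mathrm{Ball}(v,2L)|.$$

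A one-pass GNN thus needs depth $(\frac12-o(1))\log_{D-1}n$ in the setting of Theorem 2. At degree $d\asymp\log^2n$, the same bound shows that our $O(\log n)$ steps are optimal up to a factor $O(\log\log n)$.

The proofs are in the appendix, and we outline them here. The argument of $\tanh$ in (2) is a common signal plus a node-specific fluctuation of size $\sqrt{Wt}$. Only a fraction $(Wt)^{-1/2}$ of the nodes are unsaturated and respond to a change in the signal. An imbalance therefore grows at rate $\sqrt{W/t}$, for a total gain of $e^{\Theta(\sqrt W)}$. This gain must overcome the factor $n^{-1/2}$.

The obstacle is that spectral error bounds are far larger than the initial imbalance. We handle this by comparing two runs, so that every error is proportional to their difference. A heat-kernel estimate counts the unsaturated nodes at every time. An invariant-cone argument, of the kind used in hyperbolic dynamics, then shows that the two runs cannot both stay undecided.

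## 6 Conclusion and Discussion

On expanders, denoising alone teaches a shallow GNN to coordinate labels across the whole graph. It does so only above a threshold that is not visible in the limiting loss per node.

**Limitations.** We treat binary labels and the population loss minimizer. We do not analyze the buffer-based training of [1]. The lower bounds fix $S$, and their constants depend on it. The upper bounds require a two-sided spectral gap, which excludes bipartite graphs. The cyclic grid of [1] falls under Theorem 1(b), but that experiment clamps known labels and removes the sampling noise, so there is no conflict. Noisy edges at bounded degree remain open.

## A Preliminaries

For $x\in\mathbb R^n$, write
$$\langle x\rangle=\tfrac1n\textstyle\sum_vx_v,\qquad\|x\|=\langle x^2\rangle^{1/2},\qquad\|x\|_1=\langle|x|\rangle.$$
Products of vectors are coordinatewise. Unnumbered constants $c,C>0$ depend only on $S$. We set
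$$\rho_t=(1+Wt)^{-1/2}.$$

**Reduction to constant labels.** Multiplying $J_{uv}$ by $y_uy_v$, and the state and noise at $v$ by $y_v$, preserves (1) and (2). We may therefore take $y=\mathbf 1$, so that $\mathbb EJ=\theta A$. Rounding changes $\langle m(Y_S)\rangle$ by at most $n^{-1/3}$ whp, so it suffices to study this average. Negating all the Gaussian noise negates the trajectory.

**Signal and fluctuation.** A symmetric matrix with independent, centered, uniformly bounded entries and row variances at most $d$ has norm $O(\sqrt d+\sqrt{\log n})$ whp [18]. Hence $E=J-\frac{\theta d}n\mathbf 1\mathbf 1^\top$ satisfies
$$\|E\|_{\rm op}\le\theta\lambda+C(\sqrt d+\sqrt{\log n})\tag{3}$$
whp. Fix such a $J$. We decompose the denoiser as
$$m(Y)=\tanh(Z\mathbf 1+X),\qquad Z=W\langle\psi(Y)\rangle,\qquad X=Y+\theta E\psi(Y).$$
Let $\ell$ be any number with
$$\ell\ge1+\theta\|E\|_{\rm op}+\theta^2\lambda+\sqrt W.\tag{4}$$

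The function $\psi$ is odd, and $\psi'(x)=(1+(1-\theta^2)\sinh^2x)^{-1}$. Differentiating gives
$$\operatorname{sech}^2\le\psi'\le1,\qquad|\psi''|\le2\psi',\qquad|\psi'''|\le12.\tag{5}$$
In particular, the map $Y\mapsto X$ is $\ell$-Lipschitz.

**Interpolation.** We realize (1) as $dY_t=m_t\,dt+dB_t$, where $B$ is a Brownian motion and $m_t=m(Y_{t_k})$ on $[t_k,t_{k+1})$. Then $|Y_t-B_t|\le t$ coordinatewise. We write $X_t,Z_t$ for the values of $X,Z$ at $Y_t$. Integer subscripts $j,k$ refer to the times $t_j,t_k$.

## B Proof of Theorem 1

The proof has three parts. We first control the response of the denoiser along a trajectory, then prove success, and finally prove failure.

### B.1 The density of the fluctuations

Let $\gamma_w$ be the $N(0,w)$ density. For $f\in\{1,\psi'\}$ define
$$p^f_t(x)=\langle f(Y_t)\gamma_1(X_t-x)\rangle,\qquad P_t=\sup_xp^1_t(x),\qquad u_t=1+W\int_0^t\langle\psi'(Y_s)^2\rangle\,ds.$$

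**Lemma 2.** *Let $W\ge1$ and $\bar t\le S$, and put $M=1+\ell^2(1+W\bar t)/W^2$. For any schedule, whp the following hold for all $t\le\bar t$ and $x\in\mathbb R$:*

1. *$c\rho_t^{-2}\le u_t\le\rho_t^{-2}$ and $P_t\le CM\rho_t$.*
2. *If $M\le2$, then $|p_t^{\psi'}(x)-\gamma_{u_t}(x)|\le C\ell/W$.*

*Proof.* Whp a constant fraction of the nodes have $\sup_{t\le S}|B_{t,v}|\le1$. By (5), this gives $cW\le\dot u_t\le W$, and hence the bounds on $u_t$.

Itô's formula gives $dX=b\,dt+\Sigma\,dB$, where
$$b=m_t+\theta E\big(\psi'(Y)m_t+\tfrac12\psi''(Y)\big),\qquad\Sigma=I+\theta E\operatorname{diag}\psi'(Y).$$
We have $\|b\|\le2\ell$, $\|\Sigma\|_{\rm op}\le\ell$ and $|\Sigma_{vv}|\le1$. Since $J_{uv}^2=A_{uv}$ and $d^2\le n$,
$$(\Sigma\Sigma^\top)_{vv}=\theta^2\big(A\psi'(Y)^2\big)_v+O(1).$$
The diagonal of $\Sigma\Sigma^\top$ is therefore $\dot u\,\mathbf 1+q$ with $\|q\|\le C\ell$.

Fix $x$ and $w\ge1$. Until $u_s$ reaches $w$, put
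$$\nu_s=1+w-u_s,\qquad F_s=\langle f(Y_s)\gamma_{\nu_s}(X_s-x)\rangle.$$
Then $F_0=\gamma_w(x)$, and $F_t=p_t^f(x)$ if $u_t=w$. The heat equation cancels the $\dot u$ term in Itô's formula, so the drift of $F$ is
$$\big\langle f\,(b\gamma_\nu'+\tfrac12q\gamma_\nu'')+f'\operatorname{diag}(\Sigma)\gamma_\nu'+(f'm_s+\tfrac12f'')\gamma_\nu\big\rangle.$$
For $\nu\ge1$ we have $(\gamma_\nu')^2+(\gamma_\nu'')^2\le C\nu^{-3/2}\gamma_\nu$. Also $\langle\gamma_\nu(X_s-x)\rangle\le P_s$, because $\gamma_\nu$ is an average of translates of $\gamma_1$. By Cauchy–Schwarz, the drift has absolute value at most
$$C\ell\nu_s^{-3/4}\sqrt{P_s}+C\,\mathbb I[f\ne1]\,P_s.$$

The martingale part of $F$ has quadratic variation at most $C\ell^2/n$. Its absolute value ever exceeds $\ell/W$ with probability at most $2e^{-cn/W^2}\le2e^{-cn^{1/3}}$. Take a union bound over a $1/n$-net of $|x|\le2n$ and $1\le w\le2+WS$.

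The function $\gamma_\nu(x)$ is Lipschitz in $(\nu,x)$ for $\nu\ge1$. We may thus treat any $t$ by rounding $u_t$ up to the net, and any $|x|\le2n$ by rounding $x$. For $|x|>2n$, both $p_t^f(x)$ and $\gamma_{u_t}(x)$ are below $1/n$, since $\sup_{t,v}|X_{t,v}|\le n$ whp. Changing variables from $s$ to $u=u_s$, we obtain, for all $t$ and $x$,
$$|p_t^f(x)-\gamma_{u_t}(x)|\le\frac{C\ell}W+\frac CW\int_1^{u_t}\Big(\ell(u_t-u)^{-3/4}\sqrt P+\mathbb I[f\ne1]\,P\Big)du.\tag{6}$$

Let $Q=\sup_{t\le\bar t}\sqrt{u_t}P_t$, which is finite. The integral $\int_0^w(w-u)^{-3/4}u^{-1/4}du$ is a finite constant independent of $w$. So (6) with $f=1$ gives
$$Q\le1+C\sqrt M(1+\sqrt Q),$$
and hence $Q\le CM$. This proves part 1.

If $M\le2$, then (6) with $f=\psi'$ is at most $C\ell/W+C\sqrt{u_t}/W$. Part 2 follows because $\sqrt{u_t}\le W/\ell\le\ell$. ∎

The next lemma is deterministic. It needs a density bound for only one of the two states.

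**Lemma 3.** *Suppose a state $Y$ satisfies $\sup_x\langle\gamma_1(X-x)\rangle\le P$. Let $Y'=Y+\delta$ and $a=\langle\psi(Y')-\psi(Y)\rangle$. Then $m(Y')-m(Y)=g+e$, where*
$$g=\int_Z^{Z+Wa}\operatorname{sech}^2(X+z)\,dz$$
*and*
$$\|g\|_1\le CPW|a|,\quad\|g\|\le C\sqrt P\,W|a|,\quad\|e\|_1\le C\sqrt P\,\ell\|\delta\|,\quad\|e\|\le\ell\|\delta\|.$$

*Proof.* The integrable function $(1+|x|)^{-2}$ is at most a constant times its convolution with $\gamma_1$. Therefore
$$\langle(1+|X+z|)^{-2}\rangle\le CP\quad\text{for every }z.$$
The bounds on $g$ follow by Minkowski's inequality.

The remainder is $e=\tanh(X'+Z')-\tanh(X+Z')$, and $\|X'-X\|\le\ell\|\delta\|$. This bounds $\|e\|$. For $\|e\|_1$, apply Cauchy–Schwarz to
$$|\tanh(x+h)-\tanh x|\le\frac{C|h|}{1+|x|}.$$
This inequality holds because the left side is at most $|h|\operatorname{sech}^2(x/2)$ when $|h|\le|x|/2$, and at most $\min(|h|,2)$ otherwise. ∎

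### B.2 Success above the threshold

We choose a large $K$, then a small $\varepsilon$, then a large $C_1$, and finally $C_0$. Put $R=C_1\log n$. For large $C_0$, the hypotheses and (3) allow the choice $\ell=W/R$ in (4). In particular, $W\ge R^2$.

Let $t_*$ be the last time in the schedule with $1+Wt_*\le\varepsilon R^2$. Then
$$t_*\le\varepsilon,\qquad R\rho_t\ge\varepsilon^{-1/2}\quad\text{for }t\le t_*.\tag{7}$$
Lemma 2 applies with $\bar t=t_*$ and $M\le2$. Call a run *undecided* if $|Z_k|\le K/\rho_k$ for all $t_k\le t_*$.

**Lemma 4 (decisions persist).** *There is a constant $K$ such that, for all small $\varepsilon$, the following holds whp. If $Z_k>K/\rho_k$ for some $t_k\le t_*$, then*
$$\langle1-m(Y_S)\rangle\le C/R^2,\qquad\int_0^S\langle1-m_t\rangle\,dt\le1/32.$$

*Proof.* Let $t^\circ=2^{-14}$. The following four events hold whp.

1. At every time in the schedule, $\|X_t\|\le4/\rho_t+\ell t$. Indeed, the coordinates of $\psi(B_t)$ are independent and centered, so $\|B_t+\theta E\psi(B_t)\|$ has mean at most $3\sqrt{Wt}$. By Gaussian concentration, it exceeds its mean by one with probability at most $e^{-cn^{1/3}}$. Replacing $B_t$ by $Y_t$ costs at most $\ell t$.
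2. The martingale part of $Z$ stays in $[-1,1]$, since its quadratic variation is at most $W^2S/n$.
3. For all $t\le t^\circ$, we have $\langle|Y_t|\rangle\le4\sqrt{t^\circ}=1/32$. This follows from Doob's inequality and the law of large numbers.
4. At every time $t\in[t^\circ,S]$ in the schedule, $\langle\psi(B_t+t)\rangle\ge2c'$, for some $c'=c'(S)>0$. Here we use concentration and the bound $\mathbb E\psi(B_{t,v}+t)\ge\mathbb E\tanh(B_{t,v}+t)>0$, which follows from oddness and (5).

Separate the nodes with $|X_{j,v}|>Z_j/2$ from the others. By the first event and Markov's inequality, $Z_j>0$ implies
$$\langle1-m_j\rangle\le C(\rho_j^{-1}+\ell t_j)^2/Z_j^2.\tag{8}$$

Choose $\eta>0$ with $2\eta S\le\min(c',1/32)$, and require $\varepsilon\le\min(\eta/2,t^\circ)$. We prove by induction that $\langle1-m_j\rangle\le\eta$ for all $j\ge k$.

First let $t_j\le t^\circ$, and put $\Delta=W(t_j-t_k)$. By (5), the drift of $Z$ on $[t_k,t_j)$ satisfies
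$$W\langle\psi'(Y)m_t+\tfrac12\psi''(Y)\rangle\ge W\big(1-\eta-8\langle|Y|\rangle\big)\ge W/2.$$
For $K\ge4$, it follows that $Z_j\ge(K/\rho_k+\Delta)/2$. By (7),
$$\rho_j^{-1}+\ell t_j\le2/\rho_k+\sqrt\Delta+\Delta/R.$$
So (8) is at most $C(K^{-1/2}+R^{-1})^2$, which is below $\eta$ for large $K$ and $n$. This includes the base case $j=k$.

Now let $t_j>t^\circ$. The induction hypothesis gives
$$\|Y_j-B_j-t_j\mathbf 1\|_1=\int_0^{t_j}\langle1-m_t\rangle\,dt\le2\varepsilon+\eta S\le\min(c',1/32).$$
Hence $Z_j\ge c'W$, and (8) is at most $C/R^2\le\eta$. Taking $t_j=S$ proves both claims. ∎

**Lemma 5 (indecision is unstable).** *For this $K$, small enough $\varepsilon$ and large enough $C_1$, a run is undecided with probability $o(1)$.*

*Proof.* **Step 1: many nodes respond to the signal.** For $t_j\le t_*$, define
$$\omega_{j,v}=\psi'(Y_{j,v})\,\mathbb I\Big[\sup_{t_j\le t\le t_*}|B_{t,v}-B_{t_j,v}|\le1\Big].$$
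Given the past at $t_j$, the indicators are independent and have mean at least $1/2$. Apply Hoeffding's inequality, with a union bound over $j$ and a $1/n$-net of $z$, and then Lemma 2. Whp, for all $|z|\le K/\rho_j$,
$$\langle\omega_j\gamma_1(X_j+z)\rangle\ge\tfrac12p_j^{\psi'}(-z)-n^{-1/3}\ge\tfrac12\gamma_{u_j}(z)-C/R.$$
In this range, $\gamma_{u_j}(z)/\rho_j$ is bounded below in terms of $K$ and $S$, whereas $1/R\le\sqrt\varepsilon\rho_j$. Also $\operatorname{sech}^2\ge c\gamma_1$. There is thus $c_1=c_1(K,S)\in(0,1)$ such that, for all small $\varepsilon$,
$$\langle\omega_j\operatorname{sech}^2(X_j+z)\rangle\ge c_1\rho_j\qquad\text{for }|z|\le K/\rho_j.\tag{9}$$
Taking $j=0$ and $z=0$ gives $\langle\omega_0\rangle\ge c_1$.

**Step 2: two runs.** The average $\zeta=\langle B_{t_1}\rangle$ has law $N(0,t_1/n)$. It is independent of $B_{t_1}-\zeta\mathbf 1$ and of the later increments. Form a second run $Y'$ by replacing $\zeta$ with an independent copy $\zeta'$, and put $\alpha=\zeta'-\zeta$.

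Given the shared noise, the two runs are independent and identically distributed. Hence
$$\mathbb P(\text{undecided})^2\le\mathbb P(\text{both undecided})=2\,\mathbb P(\text{both undecided},\ \alpha>0).$$
Since $t_1\ge n^{-2}$, we have $n^{-2}\le|\alpha|\le1$ whp. It therefore suffices to derive a contradiction when both runs are undecided, $n^{-2}\le\alpha\le1$, and the first run satisfies (9) and Lemma 2.

**Step 3: an invariant cone.** For $t_1\le t_k\le t_*$, let
$$\delta_k=Y_k'-Y_k,\qquad a_k=\langle\psi(Y_k')-\psi(Y_k)\rangle.$$
Since $m(0)=0$, Lemma 3 with $P=C\rho_j$ gives
$$\delta_k=\alpha\mathbf 1+\sum_{1\le j<k}h_j(g_j+e_j).\tag{10}$$

Every coordinate of $\delta_k$ is at most $1+2t_*\le2$ in absolute value. By the mean value theorem, $a_k=\langle\phi_k\delta_k\rangle$, where $\phi_{k,v}\in(0,1]$ is a value of $\psi'$ between $Y_{k,v}$ and $Y'_{k,v}$. If $j\le k$ and $\omega_{j,v}>0$, this intermediate point is within distance $4$ of $Y_{j,v}$. Since $\log\psi'$ is $2$-Lipschitz,
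$$\phi_k\ge e^{-8}\omega_j.\tag{11}$$

Put
$$c_2=e^{-8}c_1/2,\qquad x_j=W\rho_ja_j,\qquad\Gamma_k=\alpha+\sum_{1\le j<k}h_jx_j.$$
We claim that
$$a_k\ge c_2\Gamma_k>0,\qquad\|\delta_k\|\le\sqrt R\,\Gamma_k.\tag{12}$$

Assume this for all $1\le j<k$. Then $g_j\ge0$. Both runs are undecided, so (9) holds on the whole interval of integration that defines $g_j$. Together with (11), this gives
$$\langle\phi_kg_j\rangle\ge2c_2x_j,\qquad\langle\phi_k\rangle\ge2c_2.$$
The induction hypothesis also gives $\ell\|\delta_j\|\le Wa_j/(c_2\sqrt R)$. By Lemma 3 and (7), for small $\varepsilon$,
$$\|e_j\|_1\le\frac{Cx_j}{c_2\sqrt{R\rho_j}}\le c_2x_j,$$
$$\|g_j\|+\|e_j\|\le\sqrt R\,x_j\Big(\frac C{\sqrt{R\rho_j}}+\frac1{c_2R\rho_j}\Big)\le\sqrt R\,x_j.$$
Substituting these bounds into (10) proves (12) for $k$.

**Step 4: growth.** By (12),
$$\Gamma_{k+1}\ge(1+c_2h_kW\rho_k)\,\Gamma_k.$$
The increments of $\sqrt{Wt_k}$ are at most one. Thus $h_kW\rho_k\le3$ and $\rho_{t_*}^{-1}\ge\sqrt\varepsilon R-1$. Since $\rho$ is decreasing, for large $n$,
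$$\sum_{t_1\le t_k<t_*}h_kW\rho_k\ge2\big(\rho_{t_*}^{-1}-\rho_{t_1}^{-1}\big)\ge\sqrt\varepsilon R.$$
At time $t_*$ we therefore have $a\ge c_2n^{-2}\exp(c_2\sqrt\varepsilon R/4)$. For large $C_1$ this tends to infinity, contradicting $a\le\|\delta\|_1\le2$. ∎

*Proof of Theorem 1(a).* By Lemma 5, whp some $t_k\le t_*$ has $|Z_k|>K/\rho_k$. Lemma 4 and its mirror image then give the overlap bound.

For the coupling, return to the original labels. Let $y'$ be a posterior sample, independent of $\hat y$ given $J$. The triples $(J,y',\hat y)$ and $(J,y,\hat y)$ have the same law, so $|\langle y'\hat y\rangle|\to1$ in probability. Let $s$ be the sign of $\langle y'\hat y\rangle$, with ties broken fairly. The posterior is symmetric under negation, so $s$ is uniform given $(J,\hat y)$. The output law is also symmetric, so $s\hat y$ has the law of $\hat y$ given $J$. The pair $(s\hat y,y')$ is the required coupling. ∎

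### B.3 Failure below the threshold

We show that the output is too stable to choose a global sign. Stability has also been used as an obstruction to sampling in [10].

*Proof of Theorem 1(b).* By (3), we may take $\ell=C(\kappa\sqrt W+\sqrt{\log n})$. View $\Phi=\langle m(Y_S)\rangle$ as a function of the standard Gaussian vector $\xi\in\mathbb R^{nT}$. We claim that there is a set $\mathcal G$ of probability $1-o(1)$ such that
$$|\Phi(\xi)-\Phi(\xi')|\le n^{-1/4}|\xi-\xi'|\qquad\text{for all }\xi\in\mathcal G\text{ and all }\xi',\tag{13}$$
where $|\cdot|$ is the Euclidean norm. By Cauchy–Schwarz, the total perturbation injected into (1) satisfies
$$\sum_k\sqrt{h_k}\,\|\xi_k-\xi_k'\|\le\sqrt{S/n}\,|\xi-\xi'|.$$
It suffices to show that this perturbation is amplified by a factor of at most $n^{1/5}$.

Suppose first that $W\le\sqrt{\log n}$. The denoiser is $(W+\ell)$-Lipschitz, so the amplification is at most $e^{C(W+\ell)}$. This is below $n^{1/5}$ for small $c_0$.

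Now suppose $W>\sqrt{\log n}$. Apply Lemma 2 with $\bar t=S$, so that $M\le C\ell^2/W$. Let $\mathcal G$ be the event that $P_k\le CM\rho_k$ for all $k$. Use the norm
$$\|\delta\|_*=\|\delta\|_1+\sqrt{\ell/W}\,\|\delta\|.$$
In Lemma 3 we have $|a|\le\|\delta\|_1$ and $2\sqrt{PW\ell}\le PW+\ell$. Hence
$$\|m(Y_k+\delta)-m(Y_k)\|_*\le C(MW\rho_k+\ell)\,\|\delta\|_*.$$

Put $\Delta_k=\rho_{k+1}^{-1}-\rho_k^{-1}$. Then $h_kW\rho_k\le2\Delta_k+\Delta_k^2$. For $L\ge1$ we have $1+L(2\Delta+\Delta^2)\le e^{2L\Delta}$. Therefore, for every schedule,
$$\prod_k\big(1+Ch_k(MW\rho_k+\ell)\big)\le e^{C(M\sqrt W+\ell)}\le e^{C\ell^2/\sqrt W}.$$
Changing norms and applying the final denoiser cost factors polynomial in $W$ and $\ell$, which this bound absorbs. Finally,
$$\ell^2/\sqrt W\le C\kappa^2\sqrt W+o(\log n)\le\big(C\sqrt{c_0}+o(1)\big)\log n.$$
This proves (13) for small $c_0$.

Fix $\eta>0$. The sets $\mathcal A_\pm=\{\pm\Phi\ge\eta\}$ have equal probability $\pi$, because $\Phi$ is odd. By (13), the distance between $\mathcal A_+\cap\mathcal G$ and $\mathcal A_-$ is at least $2\eta n^{1/4}$. For two sets at distance $s$, the product of their standard Gaussian measures is at most $e^{-s^2/4}$ [19]. Thus $(\pi-o(1))\pi\le e^{-\eta^2\sqrt n}$, and $\pi\to0$. ∎

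## C Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* When $\theta=1$, the signs along a path from $u$ to $v$ determine $y_uy_v$. The trained depth-$r$ denoiser is therefore
$$m_v(Y)=\tanh\Big(\sum_{u\in\mathrm{Ball}(v,r)}y_uy_vY_u\Big).$$
This is (2) on the graph that joins nodes at distance at most $r$. From now on, $A,d,\lambda$ refer to that graph.

By the girth assumption, it is regular of degree $d\asymp(D-1)^r$. Its adjacency matrix is the sum of the non-backtracking walk matrices of $G$ of lengths $1,\dots,r$. The $j$-th of these is a polynomial in the adjacency matrix of $G$. The Chebyshev formula for this polynomial [17] bounds it by $2(j+1)(D-1)^{j/2}$ on $[-2\sqrt{D-1},2\sqrt{D-1}]$. Hence $\lambda=O(r\sqrt d)$, and $W=d$.

For $r\le(1-\epsilon)r_*$ we get $\kappa^4W=O(r^4\log^{2-2\epsilon}n)$, so Theorem 1(b) applies. For $r=\lceil(1+\epsilon)r_*\rceil$ we get $d\asymp\log^{2+2\epsilon}n$ and $d/(\lambda\log n)\to\infty$, so Theorem 1(a) applies with $T=\lceil\sqrt{Sd}\rceil$.

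It remains to treat the doubling steps. Take $y=\mathbf 1$ and, by symmetry, a run that decided positively. Write
$$Y_t=B_t+t(\mathbf 1-\chi),\qquad\chi\in[0,2]^n.$$
At $t=S$, Lemma 4 gives $\|\chi\|^2\le2\langle\chi\rangle\le1/16$. The argument of $\tanh$, divided by $t$, is
$$(\mathbf 1-\chi)+d(1-\langle\chi\rangle)\mathbf 1-E\chi+(I+A)B_t/t.$$
Whp the last term is at most $d/8$ in absolute value at every node and at each of the $O(\log n)$ times. While $\|\chi\|\le1/4$, the whole expression is then at least $d/4$ wherever $|E\chi|\le d/4$. Since $\|E\|_{\rm op}=\lambda$, Markov's inequality gives
$$\|\mathbf 1-m\|\le8\lambda\|\chi\|/d+2e^{-d/2}.$$

A doubling step replaces $\chi$ by $(\chi+\mathbf 1-m)/2$, whose norm is at most $\frac34\|\chi\|+e^{-d/2}$. After $O(\log n)$ steps we have $\|\mathbf 1-m\|\le n^{-2}$, so $\hat y=\mathbf 1$ whp. The output law is symmetric, and the posterior is uniform on $\{y,-y\}$. Their total variation distance therefore tends to zero. ∎

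*Proof of Proposition 1.* Let $u$ and $v$ be at distance greater than $2L$. Negate the labels in $\mathrm{Ball}(v,L)$ and the signs of all edges leaving that ball. This preserves the joint law and both predictions, but it negates $y_uy_v$. Hence $\mathbb E[\hat y_uy_u\hat y_vy_v]=0$. Each remaining ordered pair contributes at most $n^{-2}$ to $\mathbb E\operatorname{ov}(\hat y)^2$. ∎
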